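# Adaptive Rejection of Periodic Disturbances with Unknown Plant Dynamics: Counterexamples and a Direct Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the convergence theorem of Shahsavari, Pan and Horowitz for adaptive rejection of sinusoids of known frequencies. The theorem is false as printed, and a corrected version is proved. We assume that the gains decay at least polynomially and that the excitation is quasi-stationary and persistent, with no spectral line at the disturbance frequencies. The averaged system then has a unique equilibrium, which is stable when the excitation is strong relative to the disturbance. The algorithm converges to it on almost every run in which the excitation also dominates the residual and its estimate. With two safeguards and sufficiently strong excitation, convergence is almost sure from every initial condition. The proof combines the least squares normal equations with a small-gain estimate and does not use the ODE method.

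## I. Introduction

Periodic disturbances limit the accuracy of disk drives, rotors and other rotating machinery. Adaptive remedies can be grouped by what they take to be known. One group uses a plant model and estimates the frequencies; see [1] for a recent stochastic treatment. Another uses the frequencies and estimates the plant. It includes the harmonic steady-state schemes [2], [3]. In [2], averaging reveals a surface of equilibria with stable and unstable parts.

The algorithm of Shahsavari, Pan and Horowitz [4] belongs to the second group; see also [5], [6]. Theorem 1 of [4] asserts almost sure convergence to a unique stable equilibrium. Its proof is a sketch that appeals to a cyclostationary extension of Ljung's ODE method [7].

That theorem cannot be proved at its printed strength, because convergence, uniqueness and stability can each fail under its hypotheses. This paper recovers the three conclusions under amended hypotheses on the gains and on the spectrum and strength of the excitation. The benefit of strong excitation is discussed informally in [4], but it is not a hypothesis of the theorem there. For the unmodified algorithm, our convergence result is conditional on a bound on the residual and its estimate. Two safeguards enforce this bound when the excitation is strong enough.

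The convergence proof rests on two estimates. The residual error is bounded by a multiple of the plant error, and the plant error by a small multiple of the residual error, so both vanish. No ODE approximation theorem, domain of attraction or relation between the two gains is needed. The only outside probabilistic results used are supermartingale convergence and the Borel–Cantelli lemmas.

The individual tools are classical and are derived where they are used. They are the normal equations [8], the swapping estimate [9], the Beveridge–Nelson decomposition [10], the Robbins–Siegmund argument [11], and small-gain reasoning with upper limits [12]. Trading noise moments against gain decay is also done in [7].

Section II states the algorithm and the printed claim. Section III collects facts about averages, and Section IV proves the corrected theorem. Section V gives the counterexamples and Section VI concludes.

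## II. Problem Statement

The error signal obeys

$$A(q^{-1})e(k)=B(q^{-1})\big(u(k)+u_A(k)\big)+\theta_R^T\phi_R(k)+w(k),\tag{1}$$

where $A=1+\sum_{l=1}^{n_A}a_lq^{-l}$ and $B=\sum_{l=1}^{n_A}b_lq^{-l}$. Here $u$ is the excitation and $u_A=\hat\theta_D^T\phi_R$ is the control. The vector $\phi_R(k)$ lists the pairs $(\sin\omega_hk,\cos\omega_hk)$ for distinct $\omega_1,\dots,\omega_n\in(0,\pi)$. Put

$$\zeta_h(k)=e^{j\omega_hk},\qquad z_h=e^{-j\omega_h},\qquad A_h=A(z_h),\qquad B_h=B(z_h).$$

Throughout, the roots of $A(z)$ lie outside the closed unit disk, and every $B_h$ is nonzero. The $w(k)$ are independent, with mean zero, variance $\sigma^2$ and $\sup_k\mathbb E|w(k)|^p<\infty$ for all $p$. The noise is independent of $u$ and the initial data. If $\sigma=0$, we require the model to be *minimal*: $A$ and $B$ are coprime and at least one has degree $n_A$.

Identify the coefficient pair $(s,c)$ of $(\sin\omega_hk,\cos\omega_hk)$ with the number $c-js$. This preserves norms. It turns $\theta_R$, $\hat\theta_D$, the residual $\theta_M$ and its estimate $\hat\theta_M$ into vectors $R,d,M,m\in\mathbb C^n$, where

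$$M_h=R_h+B_hd_h.$$

Let

$$\theta=(-a_1,\dots,-a_{n_A},b_1,\dots,b_{n_A})^T,$$
$$\phi(k)=\big(e(k-1),\dots,e(k-n_A),u(k-1),\dots,u(k-n_A)\big)^T.$$

The estimate $\hat\theta=(\hat\theta_A,\hat\theta_B)$ defines polynomials $\hat A,\hat B$ and values $\hat A_h,\hat B_h$. The algorithm of [4] is

$$\epsilon(k)=e(k)-\hat\theta(k-1)^T\phi(k)-\operatorname{Re}\sum_hm_h(k-1)\zeta_h(k),\tag{2}$$

$$\begin{aligned}\hat\theta(k)&=\hat\theta(k-1)+\gamma_1(k)F(k)^{-1}\phi(k)\epsilon(k),\\ F(k)&=(1-\gamma_1(k))F(k-1)+\gamma_1(k)\phi(k)\phi(k)^T,\end{aligned}\tag{3}$$

$$\begin{aligned}m_h(k)&=m_h(k-1)+\gamma_2(k)f(k)^{-1}\bar\zeta_h(k)\epsilon(k),\\ f(k)&=(1-\gamma_2(k))f(k-1)+\gamma_2(k)n,\end{aligned}\tag{4}$$

$$d_h(k+1)=\beta d_h(k)-\alpha m_h(k)/\hat B_h(k).\tag{5}$$

The gains are deterministic, nonincreasing and in $(0,1)$. Also $F(0)\succ0$, $f(0)>0$, $\alpha>0$ and $0<\beta<1$. We read $1/\hat B_h$ as zero if $\hat B_h=0$. The update of $F$ in [4] contains a further block $\phi_\epsilon$. It is undefined there and incompatible with the dimensions of the parameter update, so we omit it.

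Set $\kappa=\alpha/(1-\beta)$. Theorem 1 of [4] assumes the following conditions.

1. $u$ is persistently exciting of order $2n_A$.
2. $\sum_k\gamma_i(k)=\infty$ and $\gamma_i(k)\to0$ for $i=1,2$.
3. Almost surely, $\hat A$ is stable infinitely often.
4. $0<|\hat B_h|<\kappa|B_h|$ for all $h$ at all times.
5. Almost surely, $\operatorname{Re}(B_h/\hat B_h)>0$ for all $h$ infinitely often.

It concludes that

$$\hat\theta=\theta,\qquad \hat\theta_M=\theta_M=\frac{\theta_R}{1+\kappa}=\frac{1-\beta}{1-\beta+\alpha}\,\theta_R\tag{6}$$

is the only equilibrium, that it is Lyapunov stable, and that $\theta_M$ converges to this value almost surely. As in the proof sketch of [4], stability refers to the averaged differential equation, given below as (15).

## III. Mathematical Preliminaries and Notations

Call a sequence

- *tame* if it is $O(k^c)$ for every $c>0$;
- *negligible* if it is $O(k^{-c})$ for some $c>0$;
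- *slow* if it is bounded and its increments are negligible.

Write $s\simeq s'$ when $s-s'$ is negligible. By Markov's inequality and Borel–Cantelli, $w$ is almost surely tame.

A *stable filter* is a causal filter with exponentially decaying impulse response. It preserves tameness and negligibility. If $g$ is slow, then $|g(k)-g(k-l)|\le Clk^{-c}$ for $0\le l\le k$ and some $c\in(0,1]$. To see this, sum increments when $l\le k/2$ and use boundedness otherwise. Summing against the impulse response of a stable filter $H$ gives the swapping estimate

$$H(q^{-1})\big[g(k)e^{j\omega k}\big]\simeq H(e^{-j\omega})\,g(k)e^{j\omega k}.\tag{7}$$

For $i=1,2$, define weighted averages by $\langle s\rangle_i(0)=0$ and

$$\langle s\rangle_i(k)=(1-\gamma_i(k))\langle s\rangle_i(k-1)+\gamma_i(k)s(k).$$

The weights are nonnegative and sum to at most one. We drop $i$ in statements that hold for both gains. Conditions 1 and 2 are amended as follows.

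**(A1)** Almost surely, $u$ is tame and $\langle u(k)u(k-l)\rangle_i\to\int e^{jl\lambda}\,dS(\lambda)$ for all $l\ge0$ and $i=1,2$. Here $S$ is a fixed finite measure on $\mathbb R/2\pi\mathbb Z$ with at least $2n_A$ support points and no atom at any $\pm\omega_h$.

**(A2)** For $i=1,2$, $\sum_k\gamma_i(k)=\infty$ and $\gamma_i(k)=O(k^{-\tau})$ for some $\tau>0$.

The support condition is the spectral form of persistent excitation of order $2n_A$. Assumption (A2) admits all the decay rates $k^{-\tau}$, $0<\tau\le1$, suggested in [4]. Both assumptions are in force in Sections III and IV.

We repeatedly use the following fact, obtained by iterating the inequality. If $c>0$ and $\sum|t(k)|<\infty$, then

$$W(k)\le(1-c\gamma(k))W(k-1)+c\gamma(k)s(k)+t(k)\ \text{ for large }k\quad\Longrightarrow\quad\limsup W\le\limsup s.\tag{8}$$

Let $\mathcal F_k$ be generated by the initial data, the whole sequence $u$, and $w(1),\dots,w(k)$. A sequence $g$ is *predictable* if $g(k)$ is $\mathcal F_{k-1}$-measurable.

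Let $\phi^0$ be the regressor obtained by replacing $e$ with $A^{-1}(Bu+w)$, started from rest. Thus $\phi^0=H_uu+H_ww$ for stable vector filters $H_u,H_w$. Evaluating these at $e^{-j\lambda}$, define

$$Q=\int H_uH_u^*\,dS+\frac{\sigma^2}{2\pi}\int_{-\pi}^{\pi}H_wH_w^*\,d\lambda,\qquad \mu=\lambda_{\min}(Q).$$

The *excitation level* $\mu$ does not depend on the disturbance or on the estimates.

**Lemma 1.** *We have $\mu>0$. Moreover, the following hold almost surely.*

*(a) If $s$ is tame, $g$ is slow and $H$ is stable, then $\langle g\,(Hs-H(1)s)\rangle\to0$.*

*(b) $\langle w^2\rangle\to\sigma^2$. For any given predictable $g$, $\langle gw\rangle\to0$ on the event that $g$ is tame.*

*(c) For any given predictable $g$ and $\lambda\notin2\pi\mathbb Z$, the averages of $ge^{j\lambda k}$, $g\zeta_h\phi^0$ and $g\bar\zeta_h\phi^0$ tend to zero on the event that $g$ is slow.*

*(d) $\langle\phi^0\phi^{0T}\rangle\to Q$.*

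*Proof.* A null vector of $Q$ lists the coefficients of two polynomials $P_1,P_2$ of degree at most $n_A$ with no constant term. The polynomial $P_1B+P_2A$ has degree at most $2n_A$. It vanishes at $0$ and at $2n_A$ points of the unit circle, so it is zero. If $\sigma>0$, the second integral in $Q$ forces $P_1=0$. If the model is minimal, then $(P_1,P_2)=T(A,-B)$ for a polynomial $T$. Comparing degrees makes $T$ constant, and $T=P_1(0)=0$. In both cases $P_1=P_2=0$, so $\mu>0$.

(a) Write $H-H(1)=(1-q^{-1})H'$ with $H'$ stable. Then $g(Hs-H(1)s)\simeq t(k)-t(k-1)$, where $t=gH's$ is tame. The sequence $D=\langle t(k)-t(k-1)\rangle-\gamma t$ satisfies

$$D(k)=(1-\gamma(k))D(k-1)-\gamma(k)\gamma(k-1)t(k-1)+\big(\gamma(k-1)-\gamma(k)\big)t(k-1).$$

Since $t=O(\gamma^{-1/2})$, we have $\gamma t\to0$, and the last term is absolutely summable by comparison with $\int_0^1\gamma^{-1/2}d\gamma$. Apply (8) to $|D|$.

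(b) We may take $g$ real. Replace $g(k)$ by zero whenever $|g(k)|>k^{\tau/4}$; this changes finitely many terms if $g$ is tame. Let $\xi$ be $gw$ or $w^2-\sigma^2$, and fix an integer $p\ge4/\tau$. Taylor's formula and Young's inequality give, for $0<\gamma<1$,

$$(s+\gamma\xi)^{2p}\le(1+\gamma/2)s^{2p}+2p\gamma s^{2p-1}\xi+C_p\gamma^{p+1}\xi^{2p}.$$

Take $s=(1-\gamma(k))\langle\xi\rangle(k-1)$ and put $Y=\langle\xi\rangle^{2p}$. Then

$$\mathbb E[Y(k)\mid\mathcal F_{k-1}]\le(1-\gamma(k)/2)Y(k-1)+Ck^{-2}.$$

Hence $Y(k)+\frac12\sum_{l\le k}\gamma(l)Y(l-1)+C\sum_{l>k}l^{-2}$ is a nonnegative supermartingale. So $Y$ converges and $\sum\gamma(l)Y(l-1)<\infty$, which forces $Y\to0$.

(c) Part (a) with $H=q^{-1}$ gives $(e^{-j\lambda}-1)\langle ge^{j\lambda k}\rangle\to0$. With $g=1$, it also shows that delaying a tame sequence changes its average by $o(1)$. Next take $H=J^{-1}\sum_{l<J}q^{-l}$. By (a), Cauchy–Schwarz and (A1),

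$$\limsup|\langle g\zeta_hu\rangle|^2\le\sup|g|^2\int\Big|\frac1J\sum_{l<J}e^{-jl(\lambda+\omega_h)}\Big|^2dS(\lambda).$$

As $J\to\infty$, the integral tends to $S(\{-\omega_h\})=0$. Also $\langle g\zeta_hw\rangle\to0$ by (b). Since $\zeta_h\phi^0$ is a sum of stable filters applied to $\zeta_hu$ and $\zeta_hw$, part (a) gives $\langle g\zeta_h\phi^0\rangle\to0$. Conjugation gives the last claim.

(d) Suppose first that $H_u,H_w$ have finite impulse responses. Expand the products, remove delays by (a), and use (A1) and (b). The general case follows by truncation. Indeed, Cauchy–Schwarz and (a) give, for tame $s$,

$$\limsup\langle|Hs|^2\rangle\le\|H\|_{\ell^1}^2\limsup\langle|s|^2\rangle,$$

so the discarded tails are arbitrarily small in mean square. ∎

## IV. Adaptive Control Analysis

### A. Error Dynamics

The two errors to be controlled are

$$x=\hat\theta-\theta,\qquad y=(1+\kappa)m-R.$$

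Put $v=\operatorname{Re}\sum_hM_h\zeta_h/B_h$. Then (1) reads $Ae=Bu+w+Bv$, and (2) becomes

$$\epsilon(k)=w(k)+\eta(k)-x(k-1)^T\phi(k),\qquad \eta(k):=Bv(k)-\operatorname{Re}\sum_hm_h(k-1)\zeta_h(k).\tag{9}$$

Multiplying the parameter update in (3) by $F(k)$ gives

$$F(k)x(k)=(1-\gamma_1(k))F(k-1)x(k-1)+\gamma_1(k)\phi(k)\big(\eta(k)+w(k)\big).$$

This yields the normal equations

$$Fx=\langle\phi\eta\rangle_1+\langle\phi w\rangle_1+o(1),\qquad F\succeq\langle\phi\phi^T\rangle_1.\tag{10}$$

Define

$$\phi^1=\phi-\phi^0,\qquad \delta_h^A=\frac{\hat A_h}{A_h}-1,\qquad \delta_h^B=\frac{\hat B_h}{B_h}-1,$$
$$\Lambda=\limsup_{k\to\infty}\max\big\{\|\theta_M(k)\|,\|\hat\theta_M(k)\|\big\}.$$

Up to an exponentially decaying transient, the entries of $\phi^1$ are zeros and delayed copies of $(B/A)v$. Hence there is a constant

$$L\ge\max_h\big\{\sqrt n,\ \sqrt{n_A}/|A_h|,\ \sqrt{n_A}/|B_h|\big\},$$

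depending only on $A$, $B$ and the frequencies, such that

$$|\delta_h^A|,|\delta_h^B|\le L\|x\|,\qquad \limsup\|\phi^1\|\le L\Lambda,\qquad \limsup|\eta|\le L\Lambda.\tag{11}$$

### B. Averaged Parameter Adaptation

With $x$ and $m$ frozen, the steady-state complex amplitudes of the residual, of $\phi^1$ and of $\epsilon$ at frequency $\omega_h$ are

$$N_h=R_h-\frac{\kappa m_h}{1+\delta_h^B},\qquad \Phi_h=\frac{N_h}{A_h}(z_h,\dots,z_h^{n_A},0,\dots,0)^T,$$
$$E_h=N_h-m_h-x^T\Phi_h=N_h-m_h+\delta_h^AN_h.\tag{12}$$

We take these formulas as definitions of functions of $(x,m)$.

**Lemma 2.** *If $L\|x\|\le\rho\le1/8$, then*

$$\operatorname{Re}(y^*E)\le-\tfrac14\|y\|^2+16\rho^2\|R\|^2,\tag{13}$$
$$\|N-m\|\le\tfrac32\|y\|+4\rho\|R\|.\tag{14}$$

*Proof.* Put $s=\|y\|+\|R\|$, so that $\kappa\|m\|\le s$ and $\|N\|\le\frac{15}7s$. The identity

$$N_h-m_h+y_h=\kappa m_h\delta_h^B/(1+\delta_h^B)$$

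gives $\|N-m+y\|\le\frac87\rho s$, and therefore $\|E+y\|\le\frac{23}7\rho s$. Both bounds are at most $\frac12\|y\|+4\rho\|R\|$. This proves (14). It also proves (13), because $4\rho\|R\|\|y\|\le\frac14\|y\|^2+16\rho^2\|R\|^2$. ∎

The averaged equation associated with (3)–(5), on the domain $F\succ0$, $\hat B_h\ne0$, is

$$\begin{aligned}F\dot x&=-Qx+\tfrac12\operatorname{Re}\sum_h\bar\Phi_hE_h,\\ \dot F&=Q+\tfrac12\operatorname{Re}\sum_h\bar\Phi_h\Phi_h^T-F,\\ \dot m&=\nu E.\end{aligned}\tag{15}$$

Here $\nu>0$ stands for $\gamma_2/(2n\gamma_1)$ and may vary continuously with time. The decoupled variable $f$ has been set to its limit $n$. Equation (15) gives meaning to "equilibrium" and "stable". It plays no part in the convergence proof.

### C. Convergence and Stability

**Theorem 1.** *In the setting of Section II, assume (A1) and (A2), and let $K=256L^4$.*

*(i) The point (6), with its associated $F$, is the only equilibrium of (15).*

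*(ii) It is Lyapunov stable if $\mu>K\|\theta_R\|^2/(1+\kappa)$.*

*(iii) Under (2)–(5), the vectors $\hat\theta$, $\hat\theta_M$ and $\theta_M$ converge to the values (6) almost surely on the event*

$$K\Lambda\big(\Lambda+\|\theta_R\|\big)<\mu.\tag{16}$$

*Proof.* We begin with (iii). Work on the event (16), discarding null sets, and put $X=\limsup\|x\|$.

*Step 1: the plant error becomes small.* We have $\phi\phi^T\succeq\frac12\phi^0\phi^{0T}-\|\phi^1\|^2I$ and $L^2\Lambda^2<\mu/8$. By (10), (11) and Lemma 1(d), $F\succeq(\mu/4)I$ for large $k$.

The regressor $\phi$ is tame and predictable, so $\langle\phi w\rangle_1\to0$. Thus $x=\chi+o(1)$, where $\chi=F^{-1}\langle\phi\eta\rangle_1$. At each fixed time, Cauchy–Schwarz gives

$$\chi^TF\chi=\chi^T\langle\phi\eta\rangle_1\le(\chi^TF\chi)^{1/2}\langle\eta^2\rangle_1^{1/2}.$$

Therefore $X\le2L\Lambda/\sqrt\mu$, and (16) yields $LX<1/8$. In particular, $|\hat B_h|\ge\frac78|B_h|$ for large $k$.

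*Step 2: the signals approach their steady-state forms.* Now $x$, $m$ and $F^{-1}$ are bounded, and $\epsilon$ is tame. By (3), (4) and (A2), the sequences $x$, $m$ and $1/f$ are slow. Hence so are $m_h/\hat B_h$, $N$ and $E$.

Applying (7) with $\omega=0$ to (5) gives $d_h\simeq-\kappa m_h/\hat B_h$, that is, $M\simeq N$. Applying (7) to $Bv$ and $(B/A)v$, and using (9), we obtain

$$\eta\simeq\operatorname{Re}\sum_h(N_h-m_h)\zeta_h,\qquad \epsilon\simeq w-x^T\phi^0+\operatorname{Re}\sum_hE_h\zeta_h.\tag{17}$$

The slow factors in (17) are evaluated at time $k-1$, so they are predictable.

*Step 3: the plant error bounds the residual error.* By (4) and $\gamma_2\epsilon^2\to0$,

$$\|y(k)\|^2\le\|y(k-1)\|^2+\gamma_2(k)\Big[\frac{1+\kappa}{f(k)}\operatorname{Re}\sum_h\bar y_h(k-1)\,2\bar\zeta_h(k)\epsilon(k)+o(1)\Big].$$

By (17),

$$2\bar\zeta_h\epsilon-E_h\simeq2\bar\zeta_hw-2\bar\zeta_hx^T\phi^0+\sum_{l\ne h}E_l\zeta_l\bar\zeta_h+\sum_l\bar E_l\bar\zeta_l\bar\zeta_h.$$

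After multiplication by $\bar y_h(k-1)/f(k)$, every term on the right has vanishing average, by Lemma 1(b) and (c). Since $f\to n$, the bracket above equals

$$4c\operatorname{Re}(y^*E)(k-1)+s(k),\qquad c=\frac{1+\kappa}{4n},\qquad \langle s\rangle_2\to0.$$

Put $W=\|y\|^2-\langle s\rangle_2$, and use (13) with $\rho=L\|x(k-1)\|$. For large $k$,

$$W(k)\le(1-c\gamma_2(k))W(k-1)+c\gamma_2(k)\big(64L^2X^2\|R\|^2+o(1)\big).$$

Now (8) and (14) give

$$\limsup\|y\|\le8L\|R\|X,\qquad \limsup\|N-m\|\le16L\|R\|X.\tag{18}$$

*Step 4: the residual error bounds the plant error.* By (17) and Lemma 1(c), $\langle\phi^0\eta\rangle_1\to0$. So (10) reduces to $Fx=\langle\phi^1\eta\rangle_1+o(1)$. Using (11), (17), (18) and (16),

$$X\le\frac4\mu\,L\Lambda\sqrt n\,\limsup\|N-m\|\le\frac{64L^3\Lambda\|R\|}{\mu}\,X\le\frac X4.$$

Since $X$ is finite, $X=0$. Then (18) gives $y\to0$ and $M-m\to0$. This proves (iii).

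*Uniqueness.* At an equilibrium of (15), $E=0$. Hence $Qx=0$, so $x=0$ and $y=-E=0$. The second equation of (15) then fixes $F=F_\infty\succeq Q$. Conversely, this point is an equilibrium. This proves (i).

*Stability.* Choose $r>\|R\|$ with $\mu>Kr^2/(1+\kappa)$. For small $\rho>0$, consider the neighborhood

$$\|F-F_\infty\|_{\rm Frob}\le\sqrt\rho,\qquad \|Fx\|\le\frac{\mu\rho}{2L},\qquad \|y\|\le8\rho r.$$

In it we have $F\succeq(\mu/2)I$, $L\|x\|\le\rho$ and $\|N\|\le r/(1+\kappa)$. We check that each of the three norms strictly decreases when it attains its bound.

For the first, $\dot F=-(F-F_\infty)+O(\rho)$. For the third, use $\dot y=\nu(1+\kappa)E$ and (13). For the second, (12) and (15) give

$$\frac{d}{dt}(Fx)=-Fx+\tfrac12\operatorname{Re}\sum_h\bar\Phi_h(N_h-m_h).$$

By (14), the last term has norm at most

$$\frac L2\|N\|\,\|N-m\|\le\frac{8L\rho r^2}{1+\kappa}<\frac{\mu\rho}{2L}.$$

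These neighborhoods are therefore forward invariant. They shrink to the equilibrium as $\rho\to0$, which proves (ii). ∎

**Remark 1.** Inequality (16) takes the place of Conditions 3–5, which are not used. If $\mu>2K\|\theta_R\|^2/(1+\kappa)$, it is also necessary for convergence to (6), because convergence gives $\Lambda=\|\theta_R\|/(1+\kappa)$.

Like Conditions 3–5, inequality (16) concerns the run itself. Remark 4 of [4] proposes enforcing Conditions 3 and 4 by projection. A similar device works here, and it needs no knowledge of the plant's phase.

**Corollary 1.** *Assume (A1) and (A2). Choose $m_0>\|\theta_R\|/(1+\kappa)$ and $0<b_0\le\frac12\min_h|B_h|$. Add two safeguards:*

- *after each update, project $m$ onto the ball $\|m\|\le m_0$;*
- *in (5), replace $1/\hat B_h$ by zero whenever $|\hat B_h|<b_0$.*

*Let $\Lambda_0=\|\theta_R\|+m_0(1+\kappa\max_h|B_h|/b_0)$. If $\mu>K\Lambda_0(\Lambda_0+\|\theta_R\|)$, then $\hat\theta$, $\hat\theta_M$ and $\theta_M$ converge to (6) almost surely from every initial condition.*

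*Proof.* The safeguards give $\limsup\|d\|\le\kappa m_0/b_0$. Thus $\Lambda\le\Lambda_0$, and (16) holds on every run. Step 1 uses neither (4) nor (5), so it still applies. It shows that the second safeguard is eventually inactive. Once $m$ is in the ball, projection increases neither its increments nor $\|y\|$, since the ball contains $R/(1+\kappa)$. Steps 2–4 therefore apply unchanged. ∎

**Remark 2.** For a minimal model, the proof of Lemma 1 shows that the first integral in $Q$ is positive definite. The inequality in Corollary 1 can then always be met by scaling up $u$.

## V. Counterexamples

In all three examples, $n=n_A=1$, $A=1$ and $B=q^{-1}$. We drop the index $h$.

### A. Excitation at a Disturbance Frequency

Take $w=0$, $\kappa>2$, $R=e^{-j\omega}$ and $u(k)=\cos\omega k$ for $k\ge0$. This input is persistently exciting of order two. Use any gains satisfying Condition 2, and start from $\hat A=1$, $\hat B=2q^{-1}$ and $m=d=0$.

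The disturbance equals $u(k-1)$. By induction, $e(k)=2u(k-1)$ and $\epsilon(k)=0$ for all $k\ge1$, so no estimate ever moves. Conditions 3–5 hold at every step, but

$$\theta_M(k)=\theta_R\ne\theta_R/(1+\kappa).$$

The estimates rest at a second equilibrium. This refutes both the convergence and the uniqueness claims of [4, Theorem 1].

### B. Slowly Decaying Gains

Let $w$ be standard Gaussian, $R=0$ and $\gamma_2(k)=(\log(k+2))^{-1/2}$, which Condition 2 allows. Since $\epsilon-w$ is predictable and $w$ is symmetric,

$$\mathbb P\big(\gamma_2(k)|\epsilon(k)|\ge1\mid\mathcal F_{k-1}\big)\ge\mathbb P\big(w(k)\ge\sqrt{\log(k+2)}\big)=k^{-1/2+o(1)}.$$

These probabilities are not summable. By the conditional Borel–Cantelli lemma, $|m(k)-m(k-1)|\ge1/f(k)$ infinitely often. As $f\to1$, the estimate $m$ almost surely fails to converge.

Under Condition 4, $M$ cannot tend to zero either. Otherwise $d\to0$, and (5) would give $m\to0$. The argument does not use the update of $\hat\theta$, so it also applies when Conditions 3–5 are enforced by projection.

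### C. Weak Excitation

Take $\omega=\pi/6$, $u(k)=\sqrt2\cos(5\pi k/6)$, $\sigma^2=3/4$, and gains satisfying (A2). Then (A1) holds, and

$$Q=\begin{pmatrix}7/4&-\sqrt3/2\\-\sqrt3/2&1\end{pmatrix}.$$

Let $m_\infty=R/(1+\kappa)$ be real, and put $P=m_\infty^2/2$. Then $F_\infty=Q+\operatorname{diag}(P,0)$ has determinant $1+P$. To first order at the equilibrium,

$$E=-y-zm_\infty x_1+\kappa m_\infty x_2.$$

With $\psi=\operatorname{Re}(\bar zy)$, the linearization of (15) contains the closed subsystem

$$\begin{aligned}\dot x&=-x+\frac1{1+P}\begin{pmatrix}1\\ \sqrt3/2\end{pmatrix}\Big(\frac{\sqrt3}2\kappa Px_2-\frac{m_\infty}2\psi\Big),\\ \dot\psi&=\nu(1+\kappa)\Big(-\psi-m_\infty x_1+\frac{\sqrt3}2\kappa m_\infty x_2\Big).\end{aligned}$$

Its trace is

$$-2-\nu(1+\kappa)+\frac{3\kappa P}{4(1+P)}.\tag{19}$$

Choose equal gains, so that $\nu=1/2$. Take $P=8$ and $\kappa=200$, the value of $\kappa$ used in the simulation of [4]. The trace is $185/6>0$. Some eigenvalue therefore has positive real part, and the equilibrium of (15) is unstable. Yet the requirements in Conditions 3–5 hold throughout a neighborhood of it. This refutes the stability claim even under (A1) and (A2).

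Finally, for any $\kappa>8$, take $P=8/\kappa$ and $\nu=1/(1+\kappa)$. Then (19) is again positive, while $\mu\ge4/11$ and $|R|^2/(1+\kappa)<18$. So Theorem 1(ii) would be false for this plant with $K=1/50$, for every such $\kappa$. For a bound valid at all gain ratios, the order $\|\theta_R\|^2/(1+\kappa)$ cannot be improved as $\kappa\to\infty$.

## VI. Conclusion

The convergence theorem of [4] needs additional hypotheses. Under (A1) and (A2), the averaged system has a unique equilibrium, which is stable for strong enough excitation. Convergence then follows from two upper-limit estimates on almost every run satisfying (16). It holds from every initial condition for the safeguarded algorithm of Corollary 1 under the excitation bound stated there. We have not determined whether strong excitation alone gives almost sure convergence without safeguards.

## References

[1] B. Li and G. Weiss, "Adaptive output regulation of linear systems with unknown harmonic exosystems and additive noise," arXiv:2611.12768, 2026.

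[2] S. Pigg and M. Bodson, "Adaptive algorithms for the rejection of sinusoidal disturbances acting on unknown plants," *IEEE Trans. Control Syst. Technol.*, vol. 18, 2010.

[3] M. Kamaldar and J. B. Hoagg, "Multivariable adaptive harmonic steady-state control for rejection of sinusoidal disturbances acting on an unknown system," arXiv:1608.02508, 2016.

[4] B. Shahsavari, J. Pan and R. Horowitz, "Adaptive rejection of periodic disturbances acting on linear systems with unknown dynamics," arXiv:1603.05361, 2016.

[5] B. Shahsavari, *Direct and Indirect Adaptive Feedforward Repetitive Control of Servo Systems*, Ph.D. dissertation, University of California, Berkeley, 2015.

[6] J. Pan, P. Shah and R. Horowitz, "DSP implementation of a direct adaptive feedfoward control algorithm for rejecting repeatable runout in hard disk drives," arXiv:1605.00050, 2016.

[7] L. Ljung, "Analysis of recursive stochastic algorithms," *IEEE Trans. Autom. Control*, vol. 22, 1977.

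[8] L. Ljung and T. Söderström, *Theory and Practice of Recursive Identification*, MIT Press, 1983.

[9] G. Tao, *Adaptive Control Design and Analysis*, Wiley, 2003.

[10] P. C. B. Phillips and V. Solo, "Asymptotics for linear processes," *Ann. Statist.*, vol. 20, 1992.

[11] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*, Academic Press, 1971.

[12] A. R. Teel, "A nonlinear small gain theorem for the analysis of control systems with saturation," *IEEE Trans. Autom. Control*, vol. 41, 1996.
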